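# On the Exponent of Approximation Schemes for the Geometric Median Problem with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Median with outliers asks for a center and $m$ of $n$ given points in $\mathbb R^d$ whose total Euclidean distance to the center is smallest. When $d$ is part of the input, the problem has an approximation scheme with running time $n^{O(\log(2/\varepsilon)/\varepsilon)}d$. We show how far this exponent can be lowered. Our lower bounds assume the Satisfiability Hypothesis: 3SAT with $M$ clauses cannot be solved in time $2^{O(M^{1-\delta})}$ for any $\delta>0$. We prove that, for $\kappa<1/2$, a $(1+\varepsilon)$-approximate solution cannot be found in time $2^{\mathrm{poly}(1/\varepsilon)}L^{O(\varepsilon^{-\kappa})}$, where $L$ is the input length. If the center must lie in a given box, the best possible value of $\kappa$ is exactly $1$. For $\ell_p$ distances with a fixed rational $p>2$, the best $\kappa$ lies between $p/2$ and $p-1$, and it is exactly $p-1$ for a center in a box.

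## 1 Introduction

We study how the running time of approximation schemes for the following problem must depend on the accuracy. Throughout, $\|\cdot\|$ is the Euclidean norm and the dimension is part of the input.

**Geometric Median with outliers.** The input is a set $X$ of $n$ points in $\mathbb Q^d$ and an integer $m$. Choose $c\in\mathbb R^d$ and $S\subseteq X$ with $|S|=m$ so as to minimize
$$cost(S,c)=\sum_{x\in S}\|x-c\|.$$

Shenmaier [1] proved that this problem is strongly NP-hard, is W[1]-hard in $m$, and has no FPTAS unless P$=$NP. On the positive side, his framework [2] gives a $(1+\varepsilon)$-approximation in time $O(n^{\lceil\log(2/\varepsilon)/\varepsilon\rceil+1}d)$.

These results are far apart. The hard instances of [1] have a relative gap inversely polynomial in $n$. They leave room even for a scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,d)$.

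To measure what can be gained, we say that an approximation scheme has *power* $\kappa\ge0$ if it finds a $(1+\varepsilon)$-approximate solution, for every $\varepsilon\in(0,1)$, in time
$$2^{\mathrm{poly}(1/\varepsilon)}\,L^{O(\varepsilon^{-\kappa})},$$
where $L$ is the input length. The scheme above has power $\kappa$ for every $\kappa>1$.

Our lower bounds use the hypothesis of Stearns and Hunt [3], in the form given in [4, Lemma 2.1]. It is not affected by the recent refutations of the Exponential Time Hypothesis (see [4]).

**Satisfiability Hypothesis (SH).** For no $\delta>0$ can 3SAT with $M$ clauses be solved deterministically in time $2^{O(M^{1-\delta})}$.

**Related problems.** Shenmaier [5] gave lower bounds on the size of the candidate sets of centers used in his framework. They limit that method but not other algorithms. The $m$-Variance problem, in which the distances are squared, has a scheme of power $1$ [6].

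For strings, Boucher, Lo, and Lokshtanov [7] showed that the Hamming analogue of our problem has no EPTAS unless FPT$=$W[1]. Cygan et al. [8] proved conditional lower bounds on the exponent of schemes for Closest String.

Karthik and Minzer [9] proved conditional lower bounds $2^{(k/\varepsilon)^{1-o(1)}}$ for Euclidean $k$-means and $k$-median in a range of parameters. Such bounds concern the factor independent of $n$. Our definition grants any factor $2^{\mathrm{poly}(1/\varepsilon)}$ for free. We know of no published positive lower bound on the power of schemes for Geometric Median with outliers.

**Our contributions.** We prove that, under SH, every scheme for Geometric Median with outliers has power at least $1/2$ (Theorem 1). So the known exponent can be reduced at best to roughly its square root. The same bound holds for $m$-Variance.

We obtain stronger bounds for two extensions. They cover the norms between $\ell_2$ and $\ell_\infty$, the two cases considered in [1].

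**$\ell_p$-Median with outliers.** This is the same problem with the objective $\sum_{x\in S}\|x-c\|_p$.

**Boxed $\ell_p$-Median with outliers.** The input also contains an axis-parallel box, and $c$ must lie in it.

Under SH, and for fixed rational $p$, the best possible power is as follows (Theorems 1–3).

| Distances | Arbitrary center | Center in a box |
|---|---|---|
| Euclidean | between $1/2$ and $1$ | exactly $1$ |
| $\ell_p$, $p>2$ | between $p/2$ and $p-1$ | exactly $p-1$ |

In particular, a Euclidean scheme of power below $1$ could not tolerate box constraints, and power $1$ is unattainable for every $p>2$. We do not close the two gaps for an arbitrary center.

All the lower bounds come from one deterministic construction, which borrows several ideas. Subexponential reductions from short PCPs appear, for example, in [10]. Encoding constraints by a subspace and testing it with a norm appears in [11]. We bound the mean of a large subset of the cube by entropy, as in [12]. As in [1], every point has a private coordinate. The Euclidean bound comes from the fourth-order term of the entropy, which forces a long mean to have coordinates of nearly equal magnitude.

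## 2 Complexity of approximating the Euclidean problem

We describe the construction for any fixed rational $p\ge2$ and with a density parameter $q$, because Section 3 needs both. Theorem 1 uses only $p=2$ and $q=1$.

Put $p'=p/(p-1)$. The number $N$ below is assumed to be sufficiently large. All asymptotic estimates are uniform over formulas, subsets, and centers.

### 2.1 Reduction from 3SAT

First, we replace a formula by a homogeneous linear system.

**Lemma 1.** *There are constants $D\in\mathbb N$ and $\rho\in(0,1)$ such that a 3CNF formula with $M$ clauses can be transformed in polynomial time into an integer matrix $B$ with $N$ columns and the following properties.*

*(a) $N$ is a power of two and $M\le N\le M(\log M)^{O(1)}$. Every row and column of $B$ has $\ell_1$ norm at most $D$.*

*(b) If the formula is satisfiable, then $B\sigma=0$ for some $\sigma\in\{\pm1\}^N$.*

*(c) Otherwise, $\|B\sigma\|^2\ge\rho D^2N$ for all $\sigma\in\{\pm1\}^N$.*

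*Proof.* Dinur's quasilinear PCP theorem [13] gives, in polynomial time, a 3CNF formula with $M'$ clauses, where $M\le M'\le M(\log M)^{O(1)}$. It is satisfiable if the original formula is. Otherwise, every assignment violates at least $\rho_0M'$ clauses, for an absolute constant $\rho_0>0$. Repeating literals if necessary, we assume that each clause has exactly three.

Encode true by $1$ and false by $-1$. Introduce one global variable $f$. For each clause $a\vee b\vee c$, introduce three new $\pm1$ variables and the equations
$$a+b+w+w'=0,\qquad -w+c+f+w''=0.$$
Negating all variables preserves each equation, so we may assume $f=-1$. Then the two equations can be satisfied exactly when the clause is true.

Next, apply the expander replacement of [14]. Give each of the $8M'$ occurrences its own variable. Connect the copies of each old variable by a bounded-degree multigraph in which every set $U$ of at most half the vertices has at least $|U|$ outgoing edges. Add the equation $\sigma_i-\sigma_j=0$ for each edge. Satisfiability is preserved.

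Given any $\sigma$, reset all copies of each old variable to their majority value. The number of changed copies is at most the number of edge equations violated by $\sigma$. Each change affects one clause equation. Hence, in the unsatisfiable case, $\sigma$ violates at least $\rho_0M'$ equations in total, and $\|B\sigma\|^2\ge\rho_0M'$ for the matrix $B$ of the system.

Finally, add zero columns to make $N<16M'$ a power of two, and put $\rho=\rho_0/(16D^2)$. $\square$

Define the symmetric matrix $A=I-B^{\mathsf T}B/D^2$.

**Property 1.** *(a) $\|Bv\|\le D\|v\|$ and $\|Av\|^2\le\|v\|^2-\|Bv\|^2/D^2$ for all $v$.*

*(b) Each row and column of $A$ has $\ell_1$ norm at most $2$ and at most $D^2+1$ nonzero entries. In particular, $A$ has operator norm at most $2$ on $\ell_1$, $\ell_{p'}$, and $\ell_\infty$.*

*Proof.* By Schur's test, a common bound on the $\ell_1$ norms of the rows and columns bounds all these operator norms, as well as the Euclidean one. So $\|Bv\|\le D\|v\|$, the eigenvalues of $A$ lie in $[0,1]$, and $\|Av\|^2\le\langle v,Av\rangle$. This proves (a). For (b), the rows of the integer matrix $B^{\mathsf T}B$ have $\ell_1$ norm at most $D^2$. $\square$

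Second, we construct a list of vectors that depends on the formula only through $N$. Choose powers of two $q\le1$ and $s\le1/2$ with $qs^2N\ge\sqrt N$. Let $\pi$ be the distribution with $\pi(1)=\pi(-1)=q/2$ and $\pi(0)=1-q$. Put
$$\varphi(t)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

We say that $z\in\{0,\pm1\}^N$ *agrees* with $\sigma\in\{\pm1\}^N$ if $z(i)=\sigma_i$ for exactly $q(1+s)N/2$ indices and $z(i)=-\sigma_i$ for exactly $q(1-s)N/2$ indices. Both numbers are integers. Such a vector has $qN$ nonzero coordinates, and $\langle z,\sigma\rangle=qsN$.

The probability $P$ that $z\sim\pi^N$ agrees with $\sigma$ does not depend on $\sigma$. The standard bound for the probability of a type [15, Theorem 11.1.4] gives
$$P\ge(N+1)^{-3}e^{-qN\varphi(s)}.\tag{1}$$

A *generalized halfspace* is a set of the form $\{z:\sum_i g_i(z(i))\ge\theta\}$ with arbitrary real functions $g_i$. We use the following result of Gopalan, Kane, and Meka.

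**Fact** [16, Corollary 1.3]. *Let $\lambda\in(0,1)$ and $b=\log(KN/\lambda)$. In time $2^{O(b\log^2b)}$ one can construct a list of strings in $\{1,\dots,K\}^N$ such that, for every generalized halfspace, the fraction of the list lying in it differs from its uniform measure by at most $\lambda$.*

Apply it with $K=2/q$ and $\lambda=P/(4N^3)$. Replace the symbols $1,2$ by $1,-1$ and all other symbols by $0$, so that the uniform measure becomes $\pi^N$. Repeat the whole list $\lceil2N^{\log N}/P\rceil$ times, and let $n_0$ be the resulting length. Put
$$m=\lceil Pn_0/2\rceil\ge N^{\log N}.$$
Let $z_1,\dots,z_n$ be the entries of the list that have exactly $qN$ nonzero coordinates.

**Property 2.** *For every $\sigma$, at least $m$ of the vectors $z_j$ agree with $\sigma$. Also, $\log n_0=O(qs^2N\log^2N)$.*

*Proof.* Put $g_i(0)=0$, $g_i(\sigma_i)=1$, and $g_i(-\sigma_i)=N+1$. The agreeing vectors form a level set of $\sum_i g_i(z(i))$, which is a difference of two nested generalized halfspaces. So they make up a fraction at least $P-2\lambda\ge P/2$ of the list. The size bound follows from (1) and $\varphi(s)\le s^2$. $\square$

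Finally, we define the instance $X=\{x_1,\dots,x_n\}\subset\mathbb R^{N+n}$. Put $\psi(a)=|a|^{p-2}a$ and $R=(5qN)^{1/p}$. The first $N$ coordinates of $x_j$ are given by
$$\psi(x_j(i))=(Az_j)(i).$$
The private coordinate $x_j(N+j)=h_j>0$ is chosen so that $\|x_j\|_p=R$. The remaining coordinates are zero.

This is possible because $\|Az_j\|_\infty\le2$ and $\|Az_j\|_1\le2qN$, whence $\sum_{i\le N}|x_j(i)|^p=\|Az_j\|_{p'}^{p'}\le4qN$. We also get $1\le h_j\le R$ and $|x_j(i)|\le2$ for $i\le N$. The coordinates will be rounded in Lemma 2.

**Comment 1.** For $p=2$, the first $N$ coordinates of $x_j$ are simply $Az_j$. All the points lie on one sphere, so a subset has small variance exactly when its mean is long.

**Comment 2.** The instance has only about $2^{qs^2N}$ points, up to logarithmic factors in the exponent. Yet each of the $2^N$ assignments has its own group of $m$ agreeing points.

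**Idea of the reduction.** Let $p=2$ and $q=1$. A large group of the vectors $z_j$ has a mean of length at most about $s\sqrt N$. We will show that it comes very close to this length only if the mean is near $s\sigma$ for a sign vector $\sigma$. The matrix $A$ preserves $s\sigma$ when $B\sigma=0$. If the formula is unsatisfiable, $A$ shortens every such vector.

Call a set $J\subseteq\{1,\dots,n\}$ *large* if $|J|\ge m/N$. Write $\mathbb E_J$ for the average over $j\in J$, and put $\mu_J=\mathbb E_Jz_j$. Define
$$\beta(a,u)=|a-u|^p-|a|^p+p\psi(a)u.$$
By convexity, $\beta\ge0$. For $p=2$, we have $\beta(a,u)=u^2$. We will also use the elementary identity
$$\max_{u\in\mathbb R}\,(pvu-b|u|^p)=(p-1)\,b^{-1/(p-1)}|v|^{p'}\qquad(b>0).\tag{2}$$

**Property 3.** *(a) If $B\sigma=0$, the vector $z_j$ agrees with $\sigma$, and $c=(t\sigma,0)$, then*
$$\|x_j-c\|_p^p=R^p-ptqsN+\sum_{i\le N}\beta(x_j(i),t\sigma_i).$$

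*(b) If $J$ is large and $c=(u,w)\in\mathbb R^N\times\mathbb R^n$, then*
$$\mathbb E_J\|x_j-c\|_p^p\ge R^p-1-p\langle A\mu_J,u\rangle+\sum_{i\le N}\mathbb E_J\,\beta(x_j(i),u_i).$$

*Proof.* By the definition of $\beta$, the first $N$ coordinates contribute
$$\sum_{i\le N}|x_j(i)|^p-p\langle Az_j,u\rangle+\sum_{i\le N}\beta(x_j(i),u_i)$$
to $\|x_j-(u,w)\|_p^p$. Part (a) follows because $\langle Az_j,\sigma\rangle=\langle z_j,\sigma\rangle=qsN$.

In (b), the coordinate $N+k$ with $k\in J$ contributes to the average
$$\frac{|h_k-w_k|^p+(|J|-1)|w_k|^p}{|J|}\ge\frac{h_k^p}{|J|}-\frac{pR^{p-1}|w_k|}{|J|}+\frac{|w_k|^p}2.$$
By (2), this is at least $h_k^p/|J|-O(R^p|J|^{-p'})$. The total loss is $O(N|J|^{1-p'})$, which is less than $1$ because $|J|\ge N^{\log N-1}$. The other coordinates contribute nonnegative amounts. $\square$

A center is *feasible* if the problem under consideration allows it. We say that the construction has *gap* $\eta$ if there is a number $r\in[1,R]$, depending on the formula only through $N$, such that:

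- if the formula is satisfiable, some feasible center is within distance $r$ of at least $m$ points;
- otherwise, $\mathbb E_J\|x_j-c\|_p^p\ge r^p+\eta R^p$ for every feasible $c$ and every large $J$.

Below, $q$, $s$, $r$, and $\eta$ are always given by explicit formulas and are efficiently computable.

**Lemma 2.** *Let $\kappa>0$. Suppose that, for every sufficiently small rational $\alpha>0$, the parameters can be chosen so that $qs^2\le N^{-\alpha\kappa+o(1)}$ and the construction has gap $\eta=N^{-\alpha+o(1)}$. Then, under SH, the problem has no scheme of power less than $\kappa$.*

*Proof.* If the formula is satisfiable, the optimum is at most $mr$. Otherwise, for every feasible $c$, fewer than $m/N$ points satisfy $\|x_j-c\|_p^p<(1+\eta)r^p$, since such points cannot form a large set. The optimum is then at least
$$(1-1/N)(1+\eta)^{1/p}\,mr\ge\Big(1+\frac\eta{2p}\Big)mr.$$

Round all nonzero coordinates to multiples of $N^{-3}$. The points remain distinct and each moves by at most $1/N$. So every cost changes by $o(\eta mr)$. Therefore, the cost of a $(1+\varepsilon)$-approximate solution, with a rational $\varepsilon\in[\eta/(8p),\eta/(4p)]$, tells us whether the formula is satisfiable.

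By Property 2, the construction time and the input length are at most $\exp(N^{1-\alpha\kappa+o(1)})$. A scheme of power $\kappa'<\kappa$ therefore decides the formula in time
$$\exp\big(N^{C\alpha+o(1)}+N^{1-\alpha(\kappa-\kappa')+o(1)}\big),$$
where $C$ depends only on the scheme. Choose $\alpha$ with $C\alpha<1$. Since $N=M^{1+o(1)}$, this contradicts SH. $\square$

For the rest of Section 2.1, let $p=2$ and $q=1$. The reduction rests on the following estimate, which is proved in Section 2.2 (Lemma 5). For every large $J$, there is $\sigma\in\{\pm1\}^N$ such that
$$\|\mu_J\|^2\le s^2N+14\ln N-\frac{s^2}7\|\mu_J-s\sigma\|^2.\tag{3}$$

**Lemma 3.** *If $s^4N\ge\sqrt N$, the construction has gap $\eta=\rho s^4/100$ for Geometric Median with outliers.*

*Proof.* Put $r^2=R^2-s^2N$. If $B\sigma=0$, then Properties 2 and 3(a) give $m$ points at distance $r$ from $(s\sigma,0)$.

Suppose that the formula is unsatisfiable. Let $J$ be large, put $\mu=\mu_J$, and take $\sigma$ from (3). By Property 1(a) and Lemma 1(c),
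$$\frac{\|B\mu\|}D+\|\mu-s\sigma\|\ge\frac{s\|B\sigma\|}D\ge s\sqrt{\rho N}.$$
Hence $\|B\mu\|^2/D^2+\|\mu-s\sigma\|^2\ge\rho s^2N/2$. Property 1(a) and (3) now give
$$\|A\mu\|^2\le s^2N+14\ln N-\frac{s^2}7\Big(\|\mu-s\sigma\|^2+\frac{\|B\mu\|^2}{D^2}\Big)\le s^2N+14\ln N-\frac{\rho s^4N}{14}.$$
By Property 3(b), every center satisfies
$$\mathbb E_J\|x_j-c\|^2\ge R^2-1-\|A\mu\|^2\ge r^2+\frac{\rho s^4N}{20}=r^2+\eta R^2.\qquad\square$$

**Theorem 1.** *Under SH, Geometric Median with outliers has no approximation scheme of power less than $1/2$.*

*Proof.* Let $s$ be a power of two within a factor of $2$ of $N^{-\alpha/4}$, where $\alpha<1/2$. Lemma 3 gives a gap $\eta=N^{-\alpha+o(1)}$, while $qs^2=N^{-\alpha/2+o(1)}$. Apply Lemma 2 with $\kappa=1/2$. $\square$

#### The $m$-Variance problem

The same instances give the bound of Theorem 1 for $m$-Variance. Indeed, by Lemma 3, the least sum of squared distances is at most $mr^2$ if the formula is satisfiable, and at least $(1+\eta)mr^2$ otherwise. Rounding changes the square root of any such sum by at most $\sqrt m/N$. The rest of the proof of Lemma 2 is unchanged.

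### 2.2 Location of the mean

Fix a large set $J$ and put $\mu=\mu_J$. Let $\pi_i$ be the distribution of $z_j(i)$ for a uniformly random $j\in J$. Its mean is $\mu_i$. Denote its divergence from $\pi$ by
$$\Delta_i=\sum_a\pi_i(a)\ln\frac{\pi_i(a)}{\pi(a)}\ge0.$$

#### A rough estimate

The first estimate holds for every $q$.

**Lemma 4.** $\sum_i\Delta_i\le qN\varphi(s)+7\ln N$.

*Proof.* Put $\Delta=\sum_i\Delta_i$ and
$$g(z)=\sum_i\ln\frac{\pi_i(z(i))}{\pi(z(i))},\qquad H=\{z:g(z)\ge\Delta-1\}.$$
The set $H$ is a generalized halfspace, since the terms $\ln0$ can be replaced by a sufficiently negative number. The expectation of $e^g$ under $\pi^N$ equals $1$. So $\pi^N(H)\le e^{1-\Delta}$ by Markov's inequality.

On the other hand, $\mathbb E_J\,g(z_j)=\Delta$ and $g\le N\ln(2/q)\le N^2-1$. If a fraction $f$ of the indices $j\in J$ have $z_j\in H$, then
$$\Delta\le f(N^2-1)+(1-f)(\Delta-1),$$
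which gives $f\ge N^{-2}$. Thus $H$ contains a fraction at least $m/(N^3n_0)\ge2\lambda$ of the whole list, and so $\pi^N(H)\ge\lambda$.

Comparing the two bounds, we obtain $\Delta\le1+\ln(4N^3/P)$. It remains to apply (1). $\square$

#### A tighter estimate

For $q=1$, we have $\Delta_i=\varphi(\mu_i)$. The quadratic term of $\varphi$ only bounds the length of $\mu$. The next term also restricts its direction.

**Lemma 5.** *If $q=1$, then (3) holds for any $\sigma\in\{\pm1\}^N$ with $\sigma_i\mu_i\ge0$ for all $i$.*

*Proof.* Put $\Phi(v)=\varphi(\sqrt v)=v/2+v^2/12+v^3/30+\cdots$ for $v\in[0,1]$, and let $a=\Phi'(s^2)$. Since $s^2\le1/4$,
$$\frac12\le a\le\frac12+\frac16\sum_{k\ge1}4^{-k}<\frac7{12}.$$
The function $\Phi(v)-v^2/12$ is convex. Therefore,
$$\varphi(\mu_i)\ge\varphi(s)+a(\mu_i^2-s^2)+\frac{(\mu_i^2-s^2)^2}{12}.$$
Summing over $i$ and using Lemma 4, we get
$$\|\mu\|^2-s^2N\le14\ln N-\frac17\sum_i(\mu_i^2-s^2)^2.$$
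Finally, $(\mu_i^2-s^2)^2\ge s^2(|\mu_i|-s)^2=s^2(\mu_i-s\sigma_i)^2$. $\square$

## 3 The case of $\ell_p$ distances

Fix a rational $p\ge2$. We now use sparse vectors $z_j$. Throughout this section,
$$q\le N^{-\Omega(1)},\qquad s\le1/\ln^2N,\qquad qs^2N\ge\sqrt N.$$
We need the standard inequality
$$(\psi(a)-\psi(b))(a-b)\ge2^{2-p}|a-b|^p.\tag{4}$$

**Property 4.** *(a) $\beta(0,u)=|u|^p$, and $\beta(a,u)\ge2^{2-p}|u|^p$ for all $a$.*

*(b) If $B\sigma=0$ and $0<t\le1$, then at least $m$ points satisfy*
$$\|x_j-(t\sigma,0)\|_p^p\le R^p-ptqsN+t^pN+C_1qt^2N,$$
*where $C_1$ depends only on $p$ and $D$.*

*Proof.* Part (a) follows from (4) and the identity $\beta(a,u)=p\int_0^u(\psi(a)-\psi(a-v))\,dv$.

For (b), at most $(D^2+1)qN$ of the first $N$ coordinates of $x_j$ are nonzero. Taylor's theorem gives $\beta(a,\pm t)=O(t^2)$ for $|a|\le2$. Now use Properties 2 and 3(a). $\square$

For an unsatisfiable formula, the next lemma takes the place of Lemma 5.

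**Lemma 6.** *If the formula is unsatisfiable and $J$ is large, then $A\mu_J=v'+v''$, where*
$$\|v'\|\le(1+o(1))\,qs\sqrt N,\qquad\|v'\|_1\le\big(\sqrt{1-\rho}+o(1)\big)qsN,$$
$$\|v''\|_1=o(qsN),\qquad\|v''\|_{p'}^{p'}=o(qs^2N).$$

*Proof.* We keep the notation of Section 2.2. Lemma 4 gives $\sum_i\Delta_i\le(1+o(1))\,qs^2N/2$. By Jensen's inequality, for every $\theta\ge0$,
$$\Delta_i\ge\theta|\mu_i|-\ln\sum_a\pi(a)e^{\theta a}\ge\theta|\mu_i|-q(\cosh\theta-1).$$
Put $\gamma=1/\ln N$. We use $\cosh\theta-1\le\theta^2(1+\theta^2)/2$ for $\theta\le1$, and $\cosh\theta-1\le e^\theta$ in general. There are three useful choices of $\theta$.

- If $|\mu_i|\le\gamma q$, then $\theta=|\mu_i|/q$ gives $\Delta_i\ge(1-\gamma^2)\mu_i^2/(2q)$.
- If $|\mu_i|>\gamma q$, then $\theta=\gamma$ gives $\Delta_i\ge\gamma|\mu_i|/3$.
- If $|\mu_i|\ge\sqrt q$, then $\theta=\frac12\ln(1/q)$ gives $\Delta_i\ge\big(\frac12\ln(1/q)-1\big)|\mu_i|$.

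Write $\mu=\mu'+\mu''$, where $\mu'$ keeps exactly the coordinates with $|\mu_i|\le\gamma q$. The first two cases give
$$\|\mu'\|\le(1+o(1))\,qs\sqrt N,\qquad\|\mu''\|_1=O(qs^2N\ln N)=o(qsN).$$
Split the coordinates of $\mu''$ at the magnitude $\sqrt q$. The third case and $|\mu_i|\le1$ give
$$\|\mu''\|_{p'}^{p'}\le q^{(p'-1)/2}\|\mu''\|_1+O\Big(\frac{qs^2N}{\ln(1/q)}\Big)=o(qs^2N).$$

Put $v'=A\mu'$ and $v''=A\mu''$. Property 1 yields all the claimed bounds except the one on $\|v'\|_1$. For that one, let $\sigma$ be a sign vector of $v'$. By Property 1(a) and Lemma 1(c),
$$\|v'\|_1=\langle A\sigma,\mu'\rangle\le\sqrt{(1-\rho)N}\,\|\mu'\|.\qquad\square$$

### A center in a box

We first give the upper bound that our lower bound will match. It combines sampling, as in [17], with a leave-one-out stability argument, as in [18].

**Lemma 7.** *$\ell_p$-Median with outliers has a scheme of power $p-1$, with or without a box.*

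*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Put $k=\lceil(4/\varepsilon)^{p-1}\rceil$. For every $k$-tuple of input points, with repetitions allowed, take as a *candidate* the feasible center minimizing the sum of the $p$-th powers of the distances to the tuple. Serve the $m$ points nearest to each candidate, and return the best solution.

A candidate is found coordinate by coordinate, by bisection. Precision $\varepsilon2^{-\mathrm{poly}(L)}$ suffices, since the optimum is at least the least distance between input points. The running time is $n^k\,\mathrm{poly}(L,1/\varepsilon)$. It remains to show that some exact candidate has ratio at most $1+\varepsilon/2$.

Let $(S,c^*)$ be optimal, and put $\delta_x=\|x-c^*\|_p$ for $x\in S$. If some $\delta_x=0$, then $c^*$ is itself a candidate. Otherwise, draw $\xi_0,\dots,\xi_k$ independently from $S$, with probabilities proportional to $\delta_x^{1-p}$. Let $c$ be the feasible minimizer for all $k+1$ points, and let $c^j$ be the candidate obtained by omitting $\xi_j$.

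Consider one coordinate, keeping the same letters. The first-order optimality conditions give
$$\sum_i\psi(c-\xi_i)(c^j-c)\ge0,\qquad\sum_{i\ne j}\psi(c^j-\xi_i)(c-c^j)\ge0.$$
Adding them and using (4), we get $\psi(c-\xi_j)(c^j-c)\ge2^{2-p}k\,|c^j-c|^p$. Hence
$$|c^j-c|\le2k^{-1/(p-1)}|\xi_j-c|\le\frac\varepsilon2|\xi_j-c|.$$
This holds in every coordinate, so
$$\sum_j\|\xi_j-c^j\|_p^p\le(1+\varepsilon/2)^p\sum_j\|\xi_j-c\|_p^p\le(1+\varepsilon/2)^p\sum_j\|\xi_j-c^*\|_p^p.$$

Take expectations. Since $\xi_j$ is independent of $c^j$, some candidate $c'$ satisfies
$$\sum_{x\in S}\delta_x^{1-p}\|x-c'\|_p^p\le(1+\varepsilon/2)^p\sum_{x\in S}\delta_x.$$
By Hölder's inequality,
$$\sum_{x\in S}\|x-c'\|_p\le\Big(\sum_{x\in S}\delta_x\Big)^{1/p'}\Big(\sum_{x\in S}\delta_x^{1-p}\|x-c'\|_p^p\Big)^{1/p}\le(1+\varepsilon/2)\sum_{x\in S}\delta_x.\qquad\square$$

**Theorem 2.** *For every fixed rational $p\ge2$, Boxed $\ell_p$-Median with outliers has a scheme of power $p-1$. Under SH, it has no scheme of smaller power.*

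*Proof.* The first claim is Lemma 7. For the second, let $q$, $s$, and $t$ be the largest powers of two with
$$q\le N^{-\alpha(p-1)},\qquad s\le1/\ln^2N,\qquad t\le s\,(qs)^{1/(p-1)}.$$
Take the box $[-t,t]^{N+n}$ and put $G=ptqsN$. For small $\alpha$, we have $G\to\infty$. Both $t^pN$ and $qt^2N$ are $o(G)$.

Put $r^p=R^p-(1-\rho/8)G$. If the formula is satisfiable, Property 4(b) gives a feasible center within distance $r$ of $m$ points.

Otherwise, Property 3(b) and Lemma 6 give, for every feasible $c$ and every large $J$,
$$\mathbb E_J\|x_j-c\|_p^p\ge R^p-1-pt\|A\mu_J\|_1\ge R^p-(1-\rho/2+o(1))G\ge r^p+\rho G/4.$$
So the construction has gap $\eta=\rho pts/20=N^{-\alpha+o(1)}$. Apply Lemma 2 with $\kappa=p-1$. $\square$

### An arbitrary center

Without a box, a center can exploit a few coordinates on which many sparse vectors coincide. This gain corresponds to the vector $v''$ in Lemma 6. We choose $q$ just large enough to make it negligible.

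**Theorem 3.** *For every fixed rational $p>2$, $\ell_p$-Median with outliers has a scheme of power $p-1$. Under SH, it has no scheme of power less than $p/2$.*

*Proof.* The first claim is again Lemma 7. Since $p'<2$, the constant
$$\zeta=(p-1)\big(1-(1-\rho)^{1-p'/2}\big)$$
is positive. Fix a constant $\vartheta>0$ with $C_1(2\vartheta)^{1/(p-1)}\le\zeta/3$. Let $s$ be a power of two within a factor of $2$ of $N^{-\alpha/2}$, and let $q$ be the power of two in $[\vartheta s^{p-2},2\vartheta s^{p-2})$. Put
$$t=(qs)^{1/(p-1)},\qquad G=t^pN=tqsN=(qs)^{p'}N.$$
Then $\vartheta\le(t/s)^{p-1}<2\vartheta$. It follows that $G=\Theta(qs^2N)$ and $C_1qt^2N\le\zeta G/3$.

Put $r^p=R^p-(p-1-\zeta/3)G$. If the formula is satisfiable, Property 4(b) gives a center within distance $r$ of $m$ points.

Suppose that the formula is unsatisfiable. Let $J$ be large, and write $v=A\mu_J=v'+v''$ as in Lemma 6. Let $T$ be the set of coordinates $i\le N$ such that $x_j(i)\ne0$ for more than a fraction $\sqrt q$ of the indices $j\in J$. Counting nonzero entries gives $|T|\le(D^2+1)\sqrt q\,N=o(N)$.

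By Property 4(a), the value $\mathbb E_J\,\beta(x_j(i),u_i)$ is at least $(1-\sqrt q)|u_i|^p$ for $i\notin T$, and at least $2^{2-p}|u_i|^p$ for $i\in T$. Property 3(b) and (2) show that every center satisfies
$$\mathbb E_J\|x_j-c\|_p^p\ge R^p-1-(p-1)\Big((1+o(1))\|v\|_{p'}^{p'}+2\sum_{i\in T}|v_i|^{p'}\Big).\tag{5}$$

By Lemma 6, $\|v''\|_{p'}^{p'}=o(G)$. The same lemma and Hölder's inequality give
$$\|v'\|_{p'}^{p'}\le\|v'\|_1^{2-p'}\|v'\|^{2(p'-1)}\le\big((1-\rho)^{1-p'/2}+o(1)\big)G,$$
$$\sum_{i\in T}|v'_i|^{p'}\le|T|^{1-p'/2}\|v'\|^{p'}=o(G).$$
By the triangle inequality in $\ell_{p'}$, the right-hand side of (5) is at least
$$R^p-(p-1-\zeta+o(1))G\ge r^p+\zeta G/2.$$

So the construction has gap $\eta=\zeta ts/10=N^{-\alpha+o(1)}$, while $qs^2=\Theta(s^p)=N^{-\alpha p/2+o(1)}$. Apply Lemma 2 with $\kappa=p/2$. $\square$
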